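# Which ERM Oracles Suffice for Contextual Partial Monitoring?

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for contextual partial monitoring that use empirical risk minimization (ERM) give their oracle estimated cost vectors of arbitrary sign. A supervised learning routine, by contrast, minimizes one fixed loss over labelled examples. We determine, for every finite game and every finite loss matrix $A$, whether an ERM oracle for $A$ is enough. The answer is a new condition, *$A$-observability*. If it holds, polynomially many calls give regret $\tilde O(T^{2/3}\log K)$ against any class of $K$ policies, for i.i.d. contexts from an unknown distribution and adaptively chosen outcomes. If it fails, sublinear regret requires $K^{\Omega(1)}$ calls, even on i.i.d. data. Even pairwise observability does not imply the condition. With an oracle for the game's own loss, one three-armed bandit game has linear regret, and another has optimal regret $\tilde\Theta(T^{2/3})$. Under full information, the same condition decides when ERM for one loss suffices to learn with another.

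## 1 Introduction

A finite partial monitoring game consists of a known loss matrix $L\in[0,1]^{N\times M}$ and a known feedback matrix $H$ of the same shape. We study the contextual version formulated in [1]. In round $t$, a context $x_t$ is drawn independently from an unknown distribution $\mu$ and revealed. An adversary who knows $x_t$ and the past picks an outcome $j_t\in[M]$, while the learner picks an action $I_t\in[N]$. The learner pays $L_{I_t,j_t}$ and sees only $H_{I_t,j_t}$. For a class $\Pi$ of at most $K$ policies $\pi:\mathcal X\to[N]$, the regret is

$$\mathcal R_T=\sum_{t=1}^T L_{I_t,j_t}-\min_{\pi\in\Pi}\sum_{t=1}^T L_{\pi(x_t),j_t}.\tag{1}$$

As an example, suppose the learner may guess a bit $y$ or abstain, and all losses are shifted by a common noise term $u$. The outcomes are pairs $(y,u)$, and the actions $0,1,\bot$ have losses

$$y+u,\qquad 1-y+u,\qquad \tfrac14+u.$$

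The learner observes the loss it pays. Call this game $G_2$ if $u\in\{0,1\}$ and $G_3$ if $u\in\{0,1,2\}$. Both are bandit games, so enumerating $\Pi$ gives regret $\tilde O(\sqrt{T\log K})$ [4].

Large classes are instead searched through an oracle. The oracle in [1] accepts arbitrary cost vectors, and the algorithm there uses this freedom, since an unbiased loss estimate need not resemble any true loss. The routine available in an application is often narrower. It may maximize revenue on a list of valuations, or fit a list of responses by least squares. Negative weights can destroy the structure, such as convexity, on which it relies. We therefore ask *which supervised learning routines suffice for which games*.

Fix a known matrix $A\in[0,1]^{N\times B}$, whose columns are indexed by *labels*. An **$A$-oracle** takes a finite list of contexts $x_s$, labels $b_s\in[B]$ and weights $w_s\ge0$, and returns

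$$\arg\min_{\pi\in\Pi}\sum_s w_sA_{\pi(x_s),b_s},$$

with ties broken by an arbitrary fixed order on $\Pi$. The learner knows $T$ and $K$, can evaluate returned policies anywhere, and can play any action. It has no other access to $\Pi$. The choice $A=L$ is ordinary ERM for the game. The choice $A=I$ is the usual cost-sensitive oracle, because adding a constant to a cost vector does not change the minimizer.

### 1.1 Related Work

Noncontextual games are classified by local and global observability [3]. The closest work to ours is [1], which introduces pairwise observability and gives a relaxation algorithm in the style of [13, 14]. Its stated regret is $O(T^{2/3}\log^{1/3}K)$, using cost-sensitive queries and unlabeled samples from $\mu$. That paper also states that $\sqrt T$ regret requires pairwise observability. This is false for learners that may play any action: in its construction, playing action 1 exactly when $x\le1/2$ is optimal under both alternatives. See also Example 2 below. We use none of its theorems. Balagopalan et al. [2] obtain the optimal rates in $T$ from regression oracles, assuming a well-specified outcome model.

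Wu et al. [16] gave oracle-efficient algorithms for unknown $\mu$ and adversarial labels. Buzaglo and Hazan [5] reached $\tilde O(\sqrt T)$ for binary classification by adding Gaussian perturbations at the observed examples, and Voitovych et al. [15] treated smoothed contexts. Section 3 is a variant of this method that keeps weights nonnegative for an arbitrary $A$. The oracle lower bound of Hazan and Koren [8] concerns adversarial sequences, whereas our main lower bound holds for i.i.d. data.

Restricted oracles have been handled through sufficient conditions. Dudík et al. [6] require perturbations to be implementable by genuine adversary actions. Natarajan et al. [12] discuss the loss of convexity caused by unbiased noise correction. Agnostic boosting by relabelling [9] and omniprediction [7] minimize convex losses using correlation oracles. Our condition extends the linearization of convex losses used in such reductions. Choosing an estimator jointly with a modified sampling distribution is an idea of Lattimore and Szepesvári [10].

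### 1.2 Our Contributions

We give a necessary and sufficient condition on $(L,H,A)$ for sublinear regret with $\mathrm{poly}(T,\log K)$ oracle calls. To our knowledge, none was known even under full information. Section 2 defines the condition and works out examples.

Sections 3 and 4 prove sufficiency, with regret $\tilde O(T^{2/3}\log K)$. This is the exponent of $T$ stated in [1], obtained without unlabeled samples and from every $A$-oracle that permits efficient learning at all. A stronger condition gives $\tilde O(\sqrt T\log^{3/2}K)$.

Section 5 proves necessity. It also shows that the exponent $2/3$ cannot be improved, even for pairwise observable games with $A=L$.

**Notation** We write $e_i$ for basis vectors, $\mathbf 1$ for the all-ones vector and $\triangle_N$ for the simplex. Vector inequalities are coordinatewise. We assume $T\ge3$ and set $d=\log(KT)$. The constant $C$ depends only on $(L,H,A)$ and may change between lines, and $\tilde O$ also hides powers of $\log T$. In examples we omit the rescaling of matrices to $[0,1]$.

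## 2 Partial Monitoring with a Fixed Oracle

**The Loss Structure** A *face* is a set of the form $F=\arg\min_a e_a^\top Lp$, where $p\in\triangle_M$ has positive coordinates.

**The Feedback Structure** The *signal sets* are the sets $\{j:H_{aj}=\sigma\}$. As in [1], a game is *globally observable* if every difference of two rows of $L$ is a linear combination of indicators of signal sets. It is *pairwise observable* if, for non-degenerate actions, the signal sets of the two actions involved suffice. Bandit games have both properties.

A *relabelling* $\nu$ assigns label weights $\nu_{a,\sigma}\in\mathbb R_+^B$ to each action $a$ and symbol $\sigma$. Write

$$\nu[j]=\sum_a\nu_{a,H_{aj}}.$$

By importance weighting, the learner can produce a nonnegative label vector with mean $\nu[j]$ without knowing $j$.

**Their Interaction** Suppose a supervised learner recommends the mixed action $q$. We want to choose a mixed action $q'$ and labels so that the true regret of $q'$ is at most the regret of $q$ on those labels.

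**Definition 1.** *A* certificate *for $q\in\triangle_N$ is a pair $(q',\nu)$, with $q'\in\triangle_N$ and $\nu$ a relabelling, such that*

$$(q'-e_i)^\top Le_j\le(q-e_i)^\top A\nu[j]\qquad\text{for all }i\in[N],\ j\in[M].\tag{2}$$

*The game is* $A$-observable *if every $q$ has a certificate. It is* freely $A$-observable *if, for some constant $\Lambda$, the certificates can be chosen with $\|\nu_{a,\sigma}\|_1\le\Lambda q'(a)$ for all $a,\sigma$.*

For fixed $q$, finding a certificate is a linear program. The next two lemmas are proved in Appendix A.

**Lemma 1.** *(a) If the game is $A$-observable, there is $\Lambda>0$ such that every $q$ has a certificate with $\|\nu_{a,\sigma}\|_1\le\Lambda/N$ for all $a,\sigma$.*

*(b) Otherwise there are $\rho>0$, $q\in\triangle_N$ and a law $\lambda$ of a pair $(i,j)\in[N]\times[M]$, with outcome marginal $p$, such that*

$$\mathbb E_\lambda L_{ij}<\min_a e_a^\top Lp,\qquad A^\top r_S\ge A^\top q,\qquad r_S\ge\rho\mathbf 1,\qquad q\ge\rho\mathbf 1.$$

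*Here $S$ ranges over $[M]$ itself and the signal sets with $p(S)>0$, and $r_S$ is the law of $i$ given $j\in S$.*

Part (b) describes a policy that beats every constant action, yet looks no better than random play from $q$ on any label derived from the feedback.

**Lemma 2.** *If the game is $A$-observable, then for every face $F$ there is a relabelling with*

$$(e_a-e_i)^\top Le_j\le(e_a-e_i)^\top A\nu[j]\qquad\text{for all }a\in F,\ i\in[N],\ j\in[M].\tag{3}$$

*For $A=L$ the converse holds. Indeed, for every $q$ there is a $q'$ supported on some face $F$ such that $(q',\nu)$ is a certificate for $q$ whenever $\nu$ satisfies (3).*

Call $\nu$ *exact* if $A\nu[j]-Le_j\in\mathbb R\mathbf 1$ for all $j$. In that case $(q,\nu)$ is a certificate for every $q$.

**Example 1 (cost-sensitive oracles and pricing).** Global observability gives vectors $v_{a,\sigma}\in\mathbb R^N$ with $\sum_av_{a,H_{aj}}-Le_j\in\mathbb R\mathbf 1$. Adding multiples of $\mathbf 1$ makes them an exact relabelling for $A=I$.

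Suppose also that $Lp\in\mathbb R\mathbf 1$ for some $p>0$. Project the $v_{a,\sigma}$ onto $\operatorname{Im}L+\mathbb R\mathbf 1$, write each as $L\nu_{a,\sigma}$ plus a constant, and add a large multiple of $p$ to $\nu_{a,\sigma}$. This gives an exact relabelling for $A=L$. Dynamic pricing is such a game. It has $L_{aj}=j-a$ for $a\le j$, $L_{aj}=c>0$ otherwise, and $H_{aj}=\mathbb 1\{a\le j\}$. All prices tie when $cp_a=\sum_{j>a}p_j$ for $a<N$.

**Example 2 (absolute loss).** Let $L_{aj}=|a-j|$ and $H_{aj}=\operatorname{sgn}(j-a)$ for $a,j\in[N]$. Every face lies in some $\{k,k+1\}$, and either of these actions reveals whether $j\le k$. For these two actions, set $\nu_{a,\sigma}=q'(a)e_1$ if $j\le k$ and $\nu_{a,\sigma}=q'(a)e_N$ otherwise. Set the remaining vectors to zero. Then (3) is the subgradient inequality, so the game is freely $L$-observable. For $N\ge4$ it is not pairwise observable, since actions $1$ and $N$ cannot separate outcomes $2$ and $3$.

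**Example 3 (least squares).** Keep $L_{aj}=|a-j|$ with $N\ge3$, and let $A_{ab}=(a-b)^2$. For $F=\{1,2\}$, (3) forces $\phi=A\nu[1]$ to satisfy $\phi(2)-\phi(1)=1\ge\phi(3)-\phi(2)$. But a nonzero $\phi$ is strictly convex. So the game is not $A$-observable, even with full information.

**Example 4 (the two bandit games).** Let $A=L$. In $G_2$ every outcome forms a signal set by itself, so an exact relabelling exists.

In $G_3$, suppose (3) holds for $F=\{\bot\}$. Let $w_0,w_1$ be the total weights that $\nu[j]$ puts on labels with $y=0$ and $y=1$. If $j$ has $y=0$, then (3) reads $w_0-3w_1\ge1$ and $3w_0-w_1\le3$, which forces $(w_0,w_1)=(1,0)$. Symmetrically, $y=1$ forces $(0,1)$. Hence $\nu_{a,\sigma}=0$ whenever its signal set contains both values of $y$. All three signal sets containing the outcome $(0,1)$ do so, a contradiction. Thus $G_3$ is not $L$-observable.

## 3 A Lazy Leader Algorithm

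We first solve a full information problem with loss $A$. An example $z_t$ is either a pair $(x_t,b_t)$ or a blank. Put $A_\pi(x,b)=A_{\pi(x),b}$, and let blanks have loss zero. A process $(z_t)$ adapted to a filtration $(\mathcal F_t)$ has *intensity* $\gamma\le1$ if

$$\Pr(z_t\in E\times\{b\}\mid\mathcal F_{t-1})\le\gamma\mu(E)\qquad\text{for all }t,E,b.$$

**Algorithm 1** Lazy leader

> Set $\tau=(6\log T)^{-1/2}$ and $\Gamma=20d$.
>
> Draw independent standard Gaussians $\xi_s$, and let $w_s$ be $1+\tau\xi_s$ clipped to $[0,2]$.
>
> Let $W_t(\pi)=\sum_{s\le t}w_sA_\pi(z_s)$, and let $\hat\pi_t$ be the oracle's minimizer of $W_t$. Start with $\pi_1=\hat\pi_0$.
>
> After round $t$, keep $\pi_{t+1}=\pi_t$ if $W_t(\pi_t)\le W_t(\hat\pi_t)+\Gamma$. Otherwise switch to $\pi_{t+1}=\hat\pi_t$.

**Theorem 1.** *If $(z_t)$ has intensity $\gamma$ and $\xi$ is independent of $\mathcal F_T$, then*

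$$\mathbb E\Big[\sum_{t=1}^TA_{\pi_t}(z_t)-\min_{\pi\in\Pi}\sum_{t=1}^TA_\pi(z_t)\Big]\le C\big(d+d^{3/2}\sqrt{\gamma T}\log^2T\big).$$

Each switch costs $O(d)$, and requires two near-minimizers to disagree over a stretch of fresh examples. The random weights make such disagreement rare. The proof is in Appendix B.

## 4 A Relabelling Algorithm

We now feed Algorithm 1 the labels prescribed by certificates. These labels depend on its recommendations, so we rerun it with fresh weights in every round.

**Algorithm 2** Relabel

> **Input:** $\gamma\in(0,1]$, and $\Lambda$ from Lemma 1(a), or from Definition 1 in the free case.
>
> **For** $t=1,\dots,T$:
>
> 1. Receive $x_t$. Run Algorithm 1 on $z_{1:t-1}$ independently $T$ times. Let $\hat q_t$ be the empirical distribution of the resulting actions $\pi_t(x_t)$.
> 2. Find a certificate $(q_t',\nu^t)$ for $\hat q_t$ that satisfies the norm bound.
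> 3. Set $q_t=(1-\gamma)q_t'+\gamma\mathbf 1/N$. In the free case, use $\gamma=1$ and $q_t=q'_t$ instead.
> 4. Play $I_t\sim q_t$ and observe $\sigma_t$.
> 5. Set $z_t=(x_t,b)$ with probability $\gamma\nu^t_{I_t,\sigma_t}(b)/(\Lambda q_t(I_t))$ for each $b$, and leave $z_t$ blank otherwise.

The norm bounds ensure that the probabilities in step 5 sum to at most one.

**Theorem 2.** *Algorithm 2 makes at most $T^3$ oracle calls. In an $A$-observable game, the choice $\gamma=\min\{1,dT^{-1/3}\}$ gives*

$$\mathbb E[\mathcal R_T]\le C\,d\,T^{2/3}\log^2T.$$

*In a freely $A$-observable game, the free version gives $\mathbb E[\mathcal R_T]\le C\,d^{3/2}\sqrt T\log^2T$.*

*Proof.* Let $\mathcal F_t$ be the entire history through round $t$. Let $g_t=Ae_b$ if $z_t=(x_t,b)$, and $g_t=0$ if $z_t$ is blank. Given $(\mathcal F_{t-1},x_t,j_t,\hat q_t)$, label $b$ is recorded with probability $\gamma\nu^t[j_t](b)/\Lambda$. These probabilities sum to at most $\gamma$. Hence $(z_t)$ has intensity $\gamma$, and $g_t$ has conditional mean

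$$\bar g_t=\frac\gamma\Lambda A\nu^t[j_t]\in[0,\gamma]^N.$$

Let $\bar q_t$ be the law of $\pi_t(x_t)$ over the weights of an independent run. Then $\mathbb E\|\hat q_t-\bar q_t\|_1\le\sqrt{N/T}$. By (2), for every $\pi$,

$$(q_t'-e_{\pi(x_t)})^\top Le_{j_t}\le\frac\Lambda\gamma(\bar q_t-e_{\pi(x_t)})^\top\bar g_t+\Lambda\|\hat q_t-\bar q_t\|_1.$$

Theorem 1 bounds $\mathbb E\max_\pi\sum_t(\bar q_t-e_{\pi(x_t)})^\top g_t$. The terms $(\bar q_t-e_{\pi(x_t)})^\top(\bar g_t-g_t)$ are martingale differences bounded by $2$, with conditional variance at most $\gamma$. The exponential moment bound shows that the expected maximum over $\pi$ of their sum is at most

$$\inf_{0<\eta\le1/2}\big(d/\eta+\eta\gamma T\big)\le4d+2\sqrt{d\gamma T}.$$

Playing $q_t$ in place of $q'_t$ costs at most $\gamma T$ in total. Therefore

$$\mathbb E[\mathcal R_T]\le\gamma T+C\big(d/\gamma+d^{3/2}\sqrt{T/\gamma}\,\log^2T\big),$$

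where the first term is absent in the free case. Substituting $\gamma$ gives both claims. If $dT^{-1/3}>1$, the first claim follows from $\mathcal R_T\le T$. □

## 5 Lower Bounds

**Theorem 3.** *If the game is not $A$-observable, there are $c>0$ and $K_0$ with the following property. For every $T$, every $K\ge K_0$ and every learner making at most $K^c$ calls to an $A$-oracle, there are a class of at most $K$ policies and an i.i.d. distribution of $(x_t,j_t)$ for which*

$$\mathbb E[\mathcal R_T]\ge cT.$$

We plant the policy of Lemma 1(b) among decoys that play independently from $q$. Given the feedback, a decoy has expected cost no larger than the planted policy on every query, and its fluctuations are of at least the same order. The best decoy therefore wins with high probability, and the oracle's answers carry no information about unseen outcomes. The main work, done in Appendix C, is to make this comparison valid for arbitrary weights, including weights concentrated on a few contexts.

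For nontrivial games that are not locally observable, the exponent $2/3$ in Theorem 2 is optimal for statistical reasons [3]. The oracle alone can also force it.

**Theorem 4.** *Consider $G_2$ with $A=L$, and fix $r>0$. For all large $T$ there is $K\le\exp(C_r\log^2T)$ such that every learner making at most $T^r$ calls has $\mathbb E[\mathcal R_T]\ge cT^{2/3}$ for some class of at most $K$ policies and some adaptive adversary. Here $c>0$ is absolute and $C_r$ depends only on $r$.*

Here the planted policy has an advantage of order $T^{-1/3}$, which can be shown to the oracle only by paying for a suboptimal action. The proof is in Appendix D. This intermediate behavior disappears when feedback does not depend on the action.

**Corollary 1.** *Suppose all rows of $H$ are equal, as in full information. If the game is $A$-observable, $T^3$ calls give regret $\tilde O(\sqrt T\log^{3/2}K)$. Otherwise sublinear regret requires $K^{\Omega(1)}$ calls.*

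*Proof.* In a certificate from Lemma 1(a), replace $\nu_{a,\sigma}$ by $q'(a)\sum_{a'}\nu_{a',\sigma}$. This preserves $\nu[j]$ and establishes free observability. Apply Theorems 2 and 3. □

## 6 Conclusion

An ERM oracle for $A$ permits efficient learning in a game exactly when the game is $A$-observable, and then $T^{2/3}$ regret is attainable up to logarithms. Ordinary ERM suffices for dynamic pricing, but it can fail in a bandit game with three actions.

Two questions remain. First, we have not characterized when $\sqrt T$ regret is attainable with an $A$-oracle. Free observability is sufficient, and Theorem 4 shows that pairwise observability together with $A$-observability is not. Second, our $T^{2/3}$ bound is linear in $\log K$, while enumeration of $\Pi$ gives a cube root. We do not know whether restricted oracles force this gap.

## References

[1] Anonymous. Minimax rates in contextual partial monitoring. Manuscript.

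[2] K. Balagopalan, H. Qin, K.-S. Jun, and C. Zhang. Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804, 2026.

[3] G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

[4] A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. Schapire. Contextual bandit algorithms with supervised learning guarantees. In *AISTATS*, 2011.

[5] G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

[6] M. Dudík, N. Haghtalab, H. Luo, R. Schapire, V. Syrgkanis, and J. Wortman Vaughan. Oracle-efficient online learning and auction design. In *FOCS*, 2017.

[7] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.

[8] E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.

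[9] A. Kalai and V. Kanade. Potential-based agnostic boosting. In *NIPS*, 2009.

[10] T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. In *COLT*, 2020.

[11] S. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 1990.

[12] N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *NIPS*, 2013.

[13] A. Rakhlin and K. Sridharan. BISTRO: An efficient relaxation-based method for contextual bandits. In *ICML*, 2016.

[14] V. Syrgkanis, H. Luo, A. Krishnamurthy, and R. Schapire. Improved regret bounds for oracle-based adversarial contextual bandits. In *NIPS*, 2016.

[15] S. Voitovych, A. Block, A. Rakhlin, and A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.

[16] C. Wu, J. Sima, and W. Szpankowski. Oracle-efficient hybrid online learning with unknown distribution. In *COLT*, 2024.

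## A Proofs for Section 2

*Proof of Lemma 1.* (a) Consider the polyhedron

$$\mathcal P=\{(\nu,\beta):\ \nu\ge0,\ \beta\in\mathbb R^M,\ \beta_j\mathbf 1+A\nu[j]\le Le_j\ \text{ for all }j\},$$

which does not depend on $q$. A pair $(q',\nu)$ is a certificate for $q$ if and only if there is $\beta$ with $(\nu,\beta)\in\mathcal P$ and

$$q'^\top Le_j\le\beta_j+q^\top A\nu[j]\qquad\text{for all }j.\tag{4}$$

For the forward direction, choose $\beta$ to make (4) an equality. For the reverse, subtract the inequalities defining $\mathcal P$.

Write $\mathcal P$ as a polytope plus its recession cone. Every recession direction satisfies $\beta_j\mathbf 1+A\nu[j]\le0$, so deleting the conic part of $(\nu,\beta)$ preserves (4). All certificates may thus be taken from one bounded set.

(b) Let $q$ have no certificate. The linear program that minimizes the largest violation of (2) over $(q',\nu)$ then has positive value. By duality, some law $\lambda$ on pairs $(i,j)$ satisfies

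$$\inf_{q',\nu}\ \mathbb E_\lambda\big[(q'-e_i)^\top Le_j+(e_i-q)^\top A\nu[j]\big]>0.$$

The coefficient of $\nu_{a,\sigma}$ is $p(S)A^\top(r_S-q)$, where $S$ is its signal set, and this must be nonnegative. Summing over the signal sets of one action gives the case $S=[M]$. Taking $\nu=0$ gives $\mathbb E_\lambda L_{ij}<\min_ae_a^\top Lp$.

Finally, replace $i$ by an independent uniform action with probability $\alpha$, and replace $q$ by $(1-\alpha)q+\alpha\mathbf 1/N$. For small $\alpha>0$ the inequalities persist, and we take $\rho=\alpha/N$. □

*Proof of Lemma 2.* Let $p>0$ define the face $F$. Take a certificate for the uniform distribution $q$ on $F$, and let $s_{ij}\ge0$ be the slack in (2). Its average over $i\sim q$ and $j\sim p$ is $(q-q')^\top Lp\le0$. Hence $s_{aj}=0$ for all $a\in F$ and all $j$. The inequality $s_{ij}-s_{aj}\ge0$ is (3).

Conversely, let $A=L$ and fix $q$. Let $q'\in\triangle_N$ minimize $q'^\top L\mathbf 1$ subject to $L^\top q'\le L^\top q$. By duality, $q'$ minimizes $q'^\top L(\mathbf 1+v)$ over $\triangle_N$ for some $v\ge0$, so it is supported on a face. Averaging (3) over $a\sim q'$ and using $q'^\top L\nu[j]\le q^\top L\nu[j]$ gives (2). □

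## B Proof of Theorem 1

Define

$$\mathcal N_t=\{\pi:W_t(\pi)\le W_t(\hat\pi_t)+\Gamma\},\qquad D_{\pi\pi'}(z)=\mathbb 1\{A_\pi(z)\ne A_{\pi'}(z)\}.$$

By construction, $\pi_{t+1}\in\mathcal N_t$. Let $\mathcal G$ be the event that no weight is clipped, so $\Pr(\mathcal G)\ge1-2T^{-2}$. Let $\kappa$ be the smallest nonzero absolute difference between entries in a column of $A$. If there is none, the theorem is trivial.

### B.1 Near-minimizers rarely disagree

**Lemma 3.** *Fix $z_{1:t}$, and let $\pi^\circ\in\mathcal N_t$ be any measurable function of $\xi$. Then $f=\mathbb E_\xi[\mathbb 1_{\mathcal G}D_{\pi^\circ\hat\pi_t}]$ satisfies $\sum_{s\le t}f(z_s)^2\le Cd^3\log^3T$.*

*Proof.* Put $v_s=f(z_s)$ and $Y=\mathbb 1_{\mathcal G}\sum_sv_sD_{\pi^\circ\hat\pi_t}(z_s)$. Then $\mathbb EY=\|v\|_2^2$ and $Y\le\sqrt T\|v\|_2$. Let $W$ be $W_t$ with unclipped weights. For $\theta>0$ and new independent standard Gaussians $\xi'_s$, let

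$$Z(\pi)=\theta\sum_s\sqrt{v_s}\,\xi_s'A_\pi(z_s).$$

Adding $Z$ to $W$ raises the standard deviation of weight $s$ from $\tau$ to $\tau+\alpha_s$, where $0\le\alpha_s\le\theta^2v_s/(2\tau)$. Thus $W+Z$ has the law of $W+\sum_s\alpha_s\xi_sA_\pi(z_s)$, and the Gaussian maximal inequality gives

$$\mathbb E\min W-\mathbb E\min(W+Z)\le\|\alpha\|_2\sqrt{2d}\le\frac{\theta^2\|v\|_2\sqrt{2d}}{2\tau}.\tag{5}$$

For every $\xi$, we have $\mathbb E_{\xi'}\min(W+Z)\le\min W$. On $\mathcal G$, comparing only $\hat\pi_t$ and $\pi^\circ$ gives

$$\min(W+Z)\le\min W+Z(\hat\pi_t)-\big(Z(\hat\pi_t)-Z(\pi^\circ)-\Gamma\big)_+.$$

Fix $y>0$ and take $\theta=\Gamma/(\kappa\sqrt y)$. When $Y\ge y$, the centered Gaussian $Z(\hat\pi_t)-Z(\pi^\circ)$ has conditional variance at least $\Gamma^2$. Since $\mathbb E(\xi_1-1)_+>1/13$, the left side of (5) is at least $\Pr(Y\ge y)\Gamma/13$. Therefore

$$\Pr(Y\ge y)\le\frac{10\Gamma\sqrt d}{\tau\kappa^2}\cdot\frac{\|v\|_2}y.$$

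Integrating over $\|v\|_2\le y\le\sqrt T\|v\|_2$ yields

$$\|v\|_2^2=\mathbb EY\le\|v\|_2\big(1+Cd^{3/2}\log^{3/2}T\big).\qquad\square$$

### B.2 Counting switches

Let $P_t$ be the law of $z_t$ given $\mathcal F_{t-1}$, and write $P_th=\int h\,dP_t$. For $\{0,1\}$-valued $h$ we have $P_te^{\pm h}\le\exp((e^{\pm1}-1)P_th)$. Apply Markov's inequality and a union bound over the at most $K^4$ products $h=D_{\pi\pi'}D_{\pi''\pi'''}$ and all intervals $J\subseteq[T]$. With probability at least $1-2T^{-2}$, all of them satisfy

$$\sum_{s\in J}h(z_s)\le2\sum_{s\in J}P_sh+4d,\qquad\sum_{s\in J}P_sh\le2\sum_{s\in J}h(z_s)+8d.\tag{6}$$

The failure event contributes at most $2/T$ to the expected regret. From now on, fix a realization of the data process that satisfies (6).

Telescoping gives

$$\sum_tw_tA_{\pi_t}(z_t)=W_T(\pi_{T+1})+\sum_t\big(W_t(\pi_t)-W_t(\pi_{t+1})\big)\le\min W_T+\Gamma+(\Gamma+2)S,$$

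where $S$ is the number of switches. The weight $w_t$ has mean one and is independent of $\pi_t$, and $\mathbb E_\xi\min W_T\le\min\mathbb E_\xi W_T$. So the regret, averaged over $\xi$, is at most $\Gamma+(\Gamma+2)\mathbb E_\xi S$.

Put $\delta_s=\max_{\pi\in\mathcal N_{s-1}}P_sD_{\pi\hat\pi_{s-1}}$. Consider a switch at time $t$ from $\pi$ to $\pi'$, where $\pi$ was adopted as $\hat\pi_{t_0}$. Let $r$ be the last time in $[t_0,t)$ with $W_r(\pi)\le W_r(\pi')$, and let $J=\{r+2,\dots,t\}$. For $s\in J$ we have $W_{s-1}(\pi')<W_{s-1}(\pi)$, so both policies lie in $\mathcal N_{s-1}$ and $P_sD_{\pi\pi'}\le2\delta_s$. Over $J$, their weighted loss difference grows by more than $\Gamma-2$. By (6),

$$\Gamma-2<2\sum_{s\in J}D_{\pi\pi'}(z_s)\le8\sum_{s\in J}\delta_s+8d.$$

Thus $\sum_{s\in J}\delta_s\ge5d/4$. Different switches have disjoint intervals, so

$$(\Gamma+2)S\le18\sum_{t=1}^T\delta_t.\tag{7}$$

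### B.3 Summing the disagreements

Let $f_t$ be the function of Lemma 3 for $z_{1:t-1}$ and the policy attaining $\delta_t$. Then $\mathbb E_\xi\delta_t\le P_tf_t+2T^{-2}$. The square $f_t^2$ is a convex combination of zero and the products in (6). Consequently

$$\sum_{s<t}P_sf_t^2\le2\sum_{s<t}f_t(z_s)^2+8d\le Cd^3\log^3T.$$

On nonblank examples, $P_t$ has a density $p_t\le\gamma$ with respect to the product of $\mu$ and counting measure on $[B]$. Integrals below use this measure. With $\Sigma_t=1+\sum_{s\le t}p_s$, Cauchy–Schwarz gives

$$(P_tf_t)^2\le\int f_t^2\Sigma_{t-1}\int\frac{p_t^2}{\Sigma_{t-1}}\le(B+Cd^3\log^3T)\int\frac{p_t^2}{\Sigma_{t-1}}.$$

Since $y\le2\log(1+y)$ on $[0,1]$, we have $\sum_tp_t^2/\Sigma_{t-1}\le2\gamma\log(1+T)$ pointwise. A second application of Cauchy–Schwarz gives $\sum_tP_tf_t\le Cd^{3/2}\sqrt{\gamma T}\log^2T$. Combining this with (7) proves the theorem. □

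## C Proof of Theorem 3

### C.1 Comparing lower tails

A query on $\mathcal X=[m]$ defines cost vectors $\phi_x\in\mathbb R^N$, each a nonnegative combination of columns of $A$. Write $\Phi(\pi)=\sum_x\phi_x(\pi(x))$. Given $q\in\triangle_N$, let $s_x$ be the range (maximum minus minimum) of $\phi_x$, and let $s'_x$ be its range on the support of $q$. The next proof adapts the splitting and blocking argument of Montgomery-Smith [11].

**Lemma 4.** *Let $\rho\in(0,1]$, $\eta=\rho^2/40$ and $1\le k\le m$. Let the actions $\pi^*(x)\sim r_x$ be independent, with $r_x\ge\rho\mathbf 1$, and let all nonzero entries of $q$ be at least $\rho$. Suppose numbers $\epsilon_x\ge0$ satisfy $\sum_x\epsilon_x^2\le\eta^2k$ and*

$$g_x:=(r_x-q)^\top\phi_x+\epsilon_xs_x\ge0,\qquad s_x'+g_x\ge\rho s_x.\tag{8}$$

*Then there are a threshold $\theta$ and a set $U$ of $k$ contexts such that:*

1. *$\Pr(\Phi(\pi^*)<\theta)\le2e^{-2\eta^2k}$.*
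2. *If $h$ minimizes $\phi_x$ at each $x\in U$ and is drawn independently from $q$ elsewhere, then $\Pr(\Phi(h)\le\theta)\ge(\rho/80)^k$.*

*Proof.* Let $U$ consist of the $k$ contexts with largest $s_x$. Put $s=\min_{x\in U}s_x$, $V=\sum_{x\notin U}s_x^2$, and

$$\theta=\sum_{x\in U}\min\phi_x+\frac{\rho ks}2+\sum_{x\notin U}r_x^\top\phi_x-\eta\sqrt{kV}.$$

By Chernoff's bound, $\pi^*$ takes a worst action on at least $\rho k/2$ contexts of $U$, except with probability $e^{-\rho k/8}\le e^{-2\eta^2k}$. Hoeffding's inequality outside $U$ completes the first claim.

For the second, let $Z_x=q^\top\phi_x-\phi_x(h(x))$. Since $\sum_{x\notin U}\epsilon_xs_x\le\eta\sqrt{kV}$, it suffices to have

$$\sum_{x\notin U}(Z_x+g_x)\ge2\eta\sqrt{kV}-\rho ks/2.\tag{9}$$

For a set $J$ disjoint from $U$, the centered sum $Z=\sum_{x\in J}Z_x$ has variance $v\ge\rho\|s'_J\|_2^2/2$. Moreover,

$$\mathbb EZ^4\le3v^2+v\max_{x\in J}(s_x')^2\le5v^2/\rho.$$

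Hölder's inequality gives $\mathbb EZ_+=\mathbb E|Z|/2\ge\sqrt{\rho v/20}$. By the Paley–Zygmund inequality, $Z\ge\sqrt{\rho v/80}\ge\rho\|s_J'\|_2/13$ with probability at least $\rho/80$. This is also true when $v=0$. By (8), the same event implies

$$\sum_{x\in J}(Z_x+g_x)\ge\frac{\rho^2}{13}\|s_J\|_2.\tag{10}$$

If $V\le4ks^2$, the right side of (9) is nonpositive, and (10) with $J=[m]\setminus U$ suffices. Otherwise every $s_x^2$ outside $U$ is below $V/(4k)$. We can then greedily partition $[m]\setminus U$ into $k$ blocks with $\|s_J\|_2^2\ge V/(2k)$. With probability at least $(\rho/80)^k$, (10) holds on every block. Summing gives at least $\rho^2\sqrt{kV}/(13\sqrt2)\ge2\eta\sqrt{kV}$. □

### C.2 Hiding the planted policy

Let $\mu$ be uniform on $[m]$. Draw $(\pi^*(x),j(x))$ from a law $\lambda$, independently for each $x$, and set $j_t=j(x_t)$. Independently draw i.i.d. decoy policies $h_1,\dots,h_n$, and let $h_0$ always play action 1. Take $\Pi=\{h_0,\dots,h_n,\pi^*\}$ and $K=n+2$. Ties favor the $h_i$, ordered lexicographically as functions.

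We condition on $x_1,\dots,x_T$ being distinct, which changes the expected regret by at most $T^3/m$. A lower bound averaged over this random instance implies the same bound for some fixed instance.

In the *reference run*, the learner uses the same random coins, but the oracle ignores $\pi^*$. At a query of this run, call the decoys, contexts, coins and past feedback the *view*. The view determines the query, and it constrains each $j(x)$ separately. Hence, given the view, the actions $\pi^*(x)$ are independent with laws $r_x=r_{S_x}$. Here $S_x$ is the signal set observed for $j(x)$, or $[M]$ if $j(x)$ has not been used.

**Lemma 5.** *Suppose the learner makes at most $Q$ calls. Suppose that at each query of the reference run, the view determines a threshold $\theta$ such that $\Phi(\pi^*)<\theta$ has conditional probability at most $\delta$, while a fresh decoy has cost at most $\theta$ with probability at least $\zeta$. Then the true and reference runs differ with probability at most $Q\delta+Q/(n\zeta)$.*

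*Proof.* The runs differ only if $\pi^*$ strictly beats some answer in the reference run. At that query, either $\Phi(\pi^*)<\theta$ or the answer costs more than $\theta$. The first possibility has total probability at most $Q\delta$. Let $E$ be the event that the second ever occurs.

Add an independent decoy $h_{n+1}$ to the reference oracle, keeping the learner's inputs fixed. Given $E$, this decoy beats the first answer that exceeds its threshold with probability at least $\zeta$, and so changes the run. In the run with $n+1$ decoys, deleting a decoy changes the run only if it is the sole copy of a returned policy. At most $Q$ decoys have this property. Exchangeability gives $\zeta\Pr(E)\le Q/(n+1)$. □

### C.3 Completing the bound

Take $\lambda,q,\rho$ from Lemma 1(b), and let $\delta_0=\min_ae_a^\top Lp-\mathbb E_\lambda L_{ij}>0$. Let each decoy play independently from $q$ at every context. Since $A^\top r_x\ge A^\top q$ and $q$ has full support, (8) holds with $\epsilon_x=0$.

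A decoy is optimal on $U$ with probability at least $\rho^k$. With $k=\lfloor\log K/(2\log(80/\rho^2))\rfloor$, Lemma 4 therefore lets us take

$$\zeta=(\rho^2/80)^k\ge K^{-1/2},\qquad\delta=2e^{-2\eta^2k}=K^{-\Omega(1)}.$$

For small $c$ and large $K$, Lemma 5 with $Q=K^c$ shows that the runs differ with probability at most $\delta_0/4$.

In the reference run, $j(x_t)$ has law $p$ and is independent of $I_t$. The expected regret against $\pi^*$ is thus at least $\delta_0T$. In the true run it is at least $\delta_0T/2$. Choosing $m\ge\max\{k,4T^2/\delta_0\}$ and removing the conditioning leaves at least $\delta_0T/4$. □

## D Proof of Theorem 4

We use the unscaled losses of $G_2$, with actions ordered $(0,1,\bot)$. Let $\epsilon=T^{-1/3}\le1/8$, $m=T^3$ and $q=(0,\frac12,\frac12)$.

### D.1 The instance

Under $\lambda$, let $y=1$ with probability $3/4$, and let $u$ be an independent fair bit. Up to constants, the cost vectors of labels with $y=0$ and $y=1$ are $\psi_0=(0,1,\frac14)$ and $\psi_1=(1,0,\frac14)$. Define the *excess* of a mixed action $v$ as the pair $\big((v-q)^\top\psi_0,\ (v-q)^\top\psi_1\big)$. The planted action has the following conditional laws.

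| Outcome $(y,u)$ | Probability | Law of $\pi^*(x)$ | Excess |
|---|---|---|---|
| $(1,0)$, $(1,1)$ | $3/8$ each | $(1,11,4)/16$ | $(1/8,\ 0)$ |
| $(0,1)$ | $1/8$ | $(3,9,4)/16$ | $(0,\ 1/8)$ |
| $(0,0)$ | $1/8$ | $(3,9,4)/16+\epsilon(1,-1,0)$ | $(-\epsilon,\ 1/8+\epsilon)$ |

Actions $1$ and $\bot$ have equal expected loss. Action $0$ is worse by $1/2$, and $\pi^*$ is better by $\epsilon/8$.

Use the construction of Appendix C.2 with the following decoys. Independently at each context, a decoy plays uniformly with probability $1/m$ and from $q$ otherwise. The adversary follows $j(x_t)$ until action $0$ has been played $n_0=\lceil T^{2/3}\rceil$ times. It then *stops*, and uses the outcome $(1,0)$ in all later rounds. The view determines whether it has stopped, so the conditional independence in Appendix C.2 and Lemma 5 remain valid.

### D.2 Checking the comparison

Up to a constant, each query vector is $\phi_x=w_0\psi_0+w_1\psi_1$ with $w_0,w_1\ge0$. Then $s'_x=|3w_0-w_1|/4$, and

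$$\frac{w_0+w_1}4\le s_x\le w_0+w_1\le4s_x'+4\min\{w_0,w_1\}.\tag{11}$$

Unless $S_x=\{(0,0)\}$, the outcome $(0,0)$ has conditional probability at most $1/4$. The excess of $r_x$ is then nonnegative with coordinates summing to $1/8$, and we set $\epsilon_x=0$. If $S_x=\{(0,0)\}$, we set $\epsilon_x=4\epsilon$. In both cases $g_x\ge\min\{w_0,w_1\}/8$, so (11) gives (8) with $\rho=1/32$. Only action $0$ isolates $(0,0)$, and therefore

$$\sum_x\epsilon_x^2\le16\epsilon^2n_0\le32.$$

Take $k=\lceil(r+2)\eta^{-2}\log T\rceil$. For large $T$, Lemma 4 applies. With probability at least $(3m)^{-k}/4$, a decoy is optimal on $U$ and uses $q$ everywhere else. We may thus take

$$\zeta=\tfrac14(3m)^{-k}(\rho/80)^k,\qquad n=\lceil T^{r+2}/\zeta\rceil.$$

Then $\log K\le C_r\log^2T$, and by Lemma 5 the two runs differ with probability at most $2T^{-2}$.

### D.3 Completing the bound

In the reference run, let $R$ be the regret against $h_0$, and let $E$ be the event that the adversary stops. Before the stop, each outcome is independent of the current action. Afterwards, $h_0$ is optimal. Hence $\mathbb ER\ge n_0\Pr(E)/2$.

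Outside $E$, the regret against $\pi^*$ is $R+G$, where

$$G=\sum_{t=1}^T\big(L_{1,j(x_t)}-L_{\pi^*(x_t),j(x_t)}\big).$$

This is a sum of independent variables in $[-1,1]$, with $\mathbb EG=\epsilon T/8$ and $\mathbb E|G-\mathbb EG|\le\sqrt T$. Since $\mathcal R_T\ge R+\mathbb 1_{E^c}G$, the reference run satisfies

$$\mathbb E[\mathcal R_T]\ge\frac{n_0}2\Pr(E)+\frac{\epsilon T}8\Pr(E^c)-\sqrt T\ge\frac{T^{2/3}}8-\sqrt T.$$

Passing to the true run and removing the conditioning on distinct contexts changes this by $O(1)$. Rescaling the losses to $[0,1]$ divides it by two. □
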